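# Independent Measurements May Rank Arbitrarily: Exact Conditions for Feature Selection from the View of Optimal Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection compares subsets of measurements by the loss of the best predictor fitted to each. Cover and Van Campenhout (1977) showed that dependent measurements can produce every ranking compatible with inclusion. For measurements that are independent given the label, the classical results are small counterexamples to particular selection rules. We determine exactly when independence restricts the ranking. For the probability of error and any fixed number of classes, every ranking compatible with inclusion occurs *if and only if the class prior is not uniform*. For two classes and an arbitrary loss, every ranking of equally large subsets occurs *if and only if the optimal loss is not an exponential polynomial in the log-likelihood ratio*. Consequently, black-box selection by error, mutual information or squared loss requires exhaustive search even in naive Bayes models.

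## 1 Introduction

Measurement selection is the task of deciding which of $n$ measurements to keep for predicting a label. A subset $S$ is judged by the loss $R(S)$ of the best predictor, or *head*, that sees only $S$. Adding measurements cannot increase this loss. Any further constraint on the values $R(S)$ could be exploited by a search procedure.

Without assumptions there is no further constraint on their order (Cover & Van Campenhout, 1977). However, the standard simplifying assumption is that the measurements are independent given the label. Even then, the best two measurements need not be the two best (Elashoff et al., 1967; Toussaint, 1971; Cover, 1974). These results leave two questions that, to our knowledge, have not been answered: *Does conditional independence rule out any ranking? Does it remove the need for exhaustive search?*

Our approach comes from the study of domain transferability by Xu et al. (2022). They compare domains through the optimal fine-tuned loss of each feature extractor. To prove their bound tight, they design a target on which a constant head is optimal after every extractor, so that all extractors tie. Such a tie is a useful starting point here, since an arbitrarily small perturbation then decides the ranking. The difficulty is to steer $2^n-1$ losses separately while choosing only $n$ marginal distributions per class.

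**Technical contributions.**

- For a non-uniform prior, we keep the constant head optimal outside a designed family of rare events. This realizes every ranking compatible with inclusion (Section 2.2).
- For the uniform prior, we exhibit a ranking that no independent measurements realize (Section 2.3).
- For two classes, we characterize the losses under which equally large subsets can rank arbitrarily (Section 3).
- We deduce that exhaustive black-box search is necessary, and show that our alphabet sizes are optimal up to a factor $O(n^2)$ (Section 4).

**Related Work.** The closest results are the classical ones above; see Devroye et al. (1996, Chapter 32). Van Campenhout (1980) passed from rankings to numerical values, again for dependent measurements. Chen & Waggoner (2016) realize monotone set functions as values of information, but design the decision problem along with the signals. We fix the label set, the prior and the loss in advance.

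Under conditional independence, mutual information is submodular, so greedy selection approximates the optimum (Krause & Guestrin, 2005). Computational hardness is studied by Krause & Guestrin (2009), and divergences that add over independent measurements by Mu et al. (2021). These results do not determine which rankings occur.

Several of our tools have precedents. Radner & Stiglitz (1984) showed that weak information can have negligible value. Subset sums are encoded in likelihood ratios in the hardness proofs of Murtagh & Vadhan (2016) and Bhattacharyya et al. (2023). Lemma A.1 is a variant of the tensorization bound of Kontorovich (2025), and Lemma A.2 uses the spanning-tree bound of Hunter (1976). The elimination of cross terms in Lemma A.3 is in the spirit of Brauer (1945).

## 2 Exact Conditions for Arbitrary Rankings

This section treats the probability of error. Proofs are deferred to Appendix A.

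**Notations.** The label $Y\in\{0,\dots,K-1\}$ has a fixed prior $\pi$ with positive entries, where $K\ge2$. An *independent model* consists of finite-valued measurements $X_1,\dots,X_n$ that are independent given $Y$. For $S\subseteq[n]$, let $P_{y,S}$ be the law of $X_S=(X_i)_{i\in S}$ given $Y=y$. For a loss $\ell$ with values in $[0,\infty)$, define
$$R(S):=\inf_g\mathbb E\,\ell(g(X_S),Y),$$
where $g$ ranges over all heads. The *gain* of $S$ is $R(\emptyset)-R(S)$. For the 0-1 loss,
$$R(S)=1-\sum_x\max_y\pi_yP_{y,S}(x).$$

**Definition 2.1 (Rankings).** A *ranking* is a strict total order $\prec$ on a family of subsets of $[n]$. A model *realizes* it if $S\prec T$ implies $R(S)>R(T)$. A ranking of all subsets is *monotone* if $S\subsetneq T$ implies $S\prec T$. It is *graded* if $|S|<|T|$ implies $S\prec T$.

### 2.1 A Toy Example: Rare Coincidences

Take two classes with $\pi_0=24\pi_1$, and four binary measurements with weights $(x_1,x_2,x_3,x_4)=(1,4,2,3)$. Measurement $i$ fires with probability $0.1^{x_i}$ in class 0 and $0.2^{x_i}$ in class 1.

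One firing has likelihood ratio at most 16, and silence favors class 0. Given a pair of measurements, the constant prediction 0 is therefore optimal unless both fire. A pair of total weight $\sigma$ has gain $\pi_1(2^\sigma-24)_+10^{-\sigma}$:

| Pair | $\{1,3\}$ | $\{1,4\}$ | $\{1,2\}$ | $\{3,4\}$ | $\{2,3\}$ | $\{2,4\}$ |
|---|---|---|---|---|---|---|
| Weight | 3 | 4 | 5 | 5 | 6 | 7 |
| Gain $\times10^5/\pi_1$ | 0 | 0 | 8 | 8 | 4 | 1.04 |

Two disjoint pairs beat all four mixed pairs, which no additive score can reproduce. Light coincidences do not change the prediction, and heavy ones are too rare to matter much. This suggests giving each subset its own coincidence of exactly the critical weight.

### 2.2 Non-Uniform Priors Allow Every Ranking

Our first result identifies the priors for which this plan succeeds.

**Theorem 2.2.** *Fix $K\ge2$, a prior $\pi$ and the 0-1 loss. The following are equivalent.*

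1. *For every $n$, every monotone ranking is realized by an independent model.*
2. *The prior $\pi$ is not uniform.*

The construction controls numerical values as well as their order.

**Theorem 2.3.** *Let $K=2$ and $\pi_0>\pi_1$, and let $a_T>0$ for each nonempty $T\subseteq[n]$. For every sufficiently small $\kappa>0$, there is an independent model with alphabets of size $2^{n-1}+1$ whose error probabilities are*
$$R(S)=\pi_1-\kappa\sum_{\emptyset\ne T\subseteq S}a_T\qquad\text{for all }S\subseteq[n].$$

**Interpretation:** Each group $T$ contributes a freely chosen amount, which is collected only when the whole group is observed. No conditional dependence is needed to create these interactions, and any class imbalance suffices.

### 2.3 An Obstruction for the Uniform Prior

With a uniform prior, no constant head is strictly preferred, and even weak evidence changes the prediction. Many incomplete groups together must then be at least as useful as some complete group.

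**Theorem 2.4.** *Let $\pi$ be uniform and use the 0-1 loss. Put $N=\binom K2$, and choose an integer $j$ with $(3/2)^j\ge2(N+1)K^3$. In any independent model, take $N3^j+1$ disjoint blocks of $N+1$ measurements each. Then there are a block $B$ and a set $U$ containing no complete block such that $R(U)\le R(B)$.*

**Interpretation:** Inclusion allows every set containing a block to beat every set containing none. Under the uniform prior, independence forbids this. The number of measurements needed for the obstruction is polynomial in $K$.

## 3 When Can Subsets of Equal Size Rank Arbitrarily?

Theorem 2.4 compares sets of different sizes, whereas a selection problem usually fixes the size. We now study that case for every loss.

**General settings.** Let $K=2$, with any positive prior. Define the *risk kernel*
$$h(t):=\inf_u\big[\pi_0\ell(u,0)+\pi_1e^t\ell(u,1)\big],$$
where $u$ ranges over predictions. It is concave as a function of $e^t$, hence continuous, and $0\le h(t)\le C(1+e^t)$.

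Suppose all outcome probabilities are positive. Let $\mu_i$ be the class-0 law of the log-likelihood ratio $\log(P_{1,\{i\}}/P_{0,\{i\}})$. Optimizing the head outcome by outcome gives
$$R(S)=\int h\,d\Big(\mathop{*}_{i\in S}\mu_i\Big),\tag{1}$$
where $*$ denotes convolution. An *exponential polynomial* is a finite sum of terms $ct^me^{st}$, with $c,s\in\mathbb C$ and integers $m\ge0$.

**Theorem 3.1.** *Suppose $h$ is not an exponential polynomial. For every $n$, there are numbers $h(0)=r_0>r_1>\dots>r_n$ and $\delta>0$ with the following property. Whenever $|v_S-r_{|S|}|<\delta$ for all nonempty $S\subseteq[n]$, some independent model with alphabets of size at most $2^{n-1}+2$ satisfies $R(S)=v_S$ for all these $S$. In particular, every graded ranking is realized.*

The hypothesis cannot be weakened.

**Theorem 3.2.** *Suppose $h$ is an exponential polynomial, and fix $k\ge2$. Independent models realize at most $\exp(O(n\log n))$ of the $\binom nk!$ rankings of the $k$-subsets of $[n]$. This fraction tends to zero as $n\to\infty$.*

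**Interpretation:** Exponential polynomials extend to entire functions, which makes the condition easy to check. The 0-1 kernel $\min(\pi_0,\pi_1e^t)$ has a corner. The squared-loss kernel $\pi_0\pi_1e^t/(\pi_0+\pi_1e^t)$ has complex poles. The kernel of the log loss, whose gain is mutual information, has logarithmic branch points. Theorem 3.1 applies to all three. The exponential loss has kernel $2\sqrt{\pi_0\pi_1}\,e^{t/2}$ and falls under Theorem 3.2.

For the log and squared losses, comparisons between different sizes remain constrained.

**Proposition 3.3.** *For the log loss or the squared loss, and any positive binary prior, there is an integer $M$ with the following property. Given $M$ disjoint pairs in an independent model, there are a pair $B$ and a set $U$ with one member from each pair such that $R(U)\le R(B)$.*

For two classes, the results combine as follows.

| Loss | All graded rankings occur | All monotone rankings occur |
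|---|---|---|
| 0-1, unequal priors | Yes | Yes |
| 0-1, equal priors | Yes | No |
| Log or squared, any prior | Yes | No |
| Exponential, any prior | No | No |

## 4 Consequences for Selection

A *black-box selector* adaptively queries exact values $R(S)$, for sets of any size, and outputs a set of size $k$. Forward selection, backward elimination and branch-and-bound search are examples.

**Corollary 4.1.** *Let $K=2$ and $1\le k\le n$. Consider a randomized black-box selector making at most $Q$ queries.*

1. *If $h$ is not an exponential polynomial, then on some independent model it finds an optimal $k$-set with probability at most $(Q+1)/\binom nk$.*
2. *For the 0-1 loss with unequal priors and any $A\ge1$, the same bound holds for finding a $k$-set with at least $1/A$ of the optimal gain.*

The second statement needs the imbalance. With equal priors, the gain is half the total variation distance and is subadditive. Any $k$-set containing the best single measurement then achieves $1/k$ of the optimum.

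Finally, realizing all rankings requires large alphabets.

**Proposition 4.2.** *Let $K=2$ and use the 0-1 loss. If every graded ranking of the subsets of $[n]$ is realized with alphabets of size at most $q$, then $q=\Omega(2^n/n^2)$.*

## 5 Conclusions

Conditional independence constrains the ranking of error probabilities exactly when the classes are equally likely. For two classes, it constrains rankings of equally large subsets exactly when the risk kernel is an exponential polynomial. The differences in loss in our constructions may be very small. Our search bounds concern value queries, and do not address running time when the distributions are given explicitly.

# Appendix

## A Proofs

### A.1 Rankings of Error Probabilities

**Proof of Theorem 2.3.** Give measurement $i$ the alphabet $\{\bot\}\cup\{T\subseteq[n]:i\in T\}$. For each nonempty $T$, we will choose positive weights $(x_{i,T})_{i\in T}$ with sum 1. The weight of an outcome $\omega=(\omega_1,\dots,\omega_n)$ is
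$$\sigma(\omega)=\sum_{i:\,\omega_i\ne\bot}x_{i,\omega_i}.$$
Let $\omega^T$ be the outcome equal to $T$ on the coordinates in $T$ and to $\bot$ elsewhere. It has weight 1.

Choose the weight vectors independently and uniformly from their simplices. If some $T$ appears in $\omega$ on a nonempty proper subset of its coordinates, then $\sigma(\omega)$ has an atomless distribution. Otherwise, $\sigma(\omega)$ is the number of distinct sets appearing in $\omega$. Almost surely, then, only the outcomes $\omega^T$ have weight 1. Fix such weights, and take $\Delta\in(0,1)$ with $|\sigma(\omega)-1|\ge\Delta$ for every other outcome. Since $\pi_0/\pi_1>1$, we can choose $\rho$ with
$$\rho^{1-\Delta}<\pi_0/\pi_1<\rho.$$

Let $\mathcal B$ be a closed ball centered at $a=(a_T)$ and contained in the open positive orthant. For $b\in\mathcal B$ and small $\epsilon>0$, set
$$\Pr(X_i=T\mid Y=0)=b_T^{1/|T|}\epsilon^{x_{i,T}},\qquad \Pr(X_i=T\mid Y=1)=b_T^{1/|T|}(\rho\epsilon)^{x_{i,T}}.$$
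The remaining probability goes to $\bot$. It tends to 1 as $\epsilon\to0$.

Identify outcomes of $X_S$ with outcomes equal to $\bot$ outside $S$. Uniformly for $b\in\mathcal B$,
$$\pi_1P_{1,S}(\omega)-\pi_0P_{0,S}(\omega)=\epsilon^{\sigma(\omega)}\big(\pi_1\rho^{\sigma(\omega)}-\pi_0+o(1)\big)\prod_{i:\,\omega_i\ne\bot}b_{\omega_i}^{1/|\omega_i|}.$$
The gain $\pi_1-R(S)$ is the sum of the positive parts of these quantities. For small $\epsilon$, outcomes of weight at most $1-\Delta$ contribute zero. Those of weight at least $1+\Delta$ contribute $o(\epsilon)$. With $c=\pi_1\rho-\pi_0>0$, we obtain
$$\frac{\pi_1-R(S)}{c\epsilon}=\sum_{\emptyset\ne T\subseteq S}b_T+o(1).$$

By Möbius inversion, the left side can be written uniquely as $\sum_{\emptyset\ne T\subseteq S}F_\epsilon(b)_T$. The map $F_\epsilon$ is continuous and converges to the identity uniformly on $\mathcal B$. For every small $\epsilon$, the map $b\mapsto a+b-F_\epsilon(b)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives $b$ with $F_\epsilon(b)=a$. Taking $\epsilon=\kappa/c$ finishes the proof. ∎

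For a pair of classes $e=\{y,y'\}$, define
$$d_e(S)=1-\sum_x\min\{P_{y,S}(x),P_{y',S}(x)\},\qquad s_e(S)=-\log(1-d_e(S))\in[0,\infty].$$
Here $d_e$ is the total variation distance. Neither quantity increases under randomized processing of $X_S$.

**Lemma A.1.** *In an independent model:*

1. *$s_e(S)\le\sum_{i\in S}s_e(\{i\})$.*
2. *If $S$ contains $3^j$ measurements with $s_e(\{i\})\ge t$, then $s_e(S)\ge(3/2)^j\,t/2$.*

*Proof.* The first claim follows by summing the inequality $\min(\prod p_i,\prod q_i)\ge\prod\min(p_i,q_i)$ over outcomes.

For the second, assume $t>0$ and put $d=1-e^{-t}$. Each of the given measurements has an event $E$ whose probabilities $p,q$ under the two classes satisfy $|p-q|\ge d$. After complementing $E$ if necessary, $1\le p+q\le2-d$. The function $2\cdot\mathbf 1_E/(p+q)-1$ takes values in $[-1,1]$, and its means under the two classes are $\pm(p-q)/(p+q)$. Scaling and random rounding turn it into a sign with mean $u_0=d/(2-d)$ under $y$ and mean $-u_0$ under $y'$. Note that
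$$1-u_0=\frac2{1+e^t}\le e^{-t/2}.$$

The majority of three independent signs of mean $u\in[0,1]$ has mean $u'=(3u-u^3)/2$, and
$$1-u'=(1-u)^2(1+u/2)\le(1-u)^{3/2}.$$
After $j$ rounds of majorities, we have a sign with means $\pm u_j$, where $1-u_j\le\exp(-(3/2)^jt/2)$. Its two laws have total variation distance $u_j$, which proves the claim. ∎

**Lemma A.2.** *Use the 0-1 loss and the uniform prior. If $s_e(U)\ge K^3s_e(B)$ for every pair of classes $e$, then $R(U)\le R(B)$.*

*Proof.* Put $V(S)=\sum_x\max_yP_{y,S}(x)$, so that $R(S)=1-V(S)/K$. Form a graph on the classes whose edges are the pairs with $1-d_e(U)\ge K^{-2}$. Let $m$ be its number of components. Let $\alpha$ be the maximum of $d_e(U)$ over its edges, and let $\beta$ be the maximum of $1-d_e(U)$ over pairs in different components. Empty maxima are zero. Thus $\beta<K^{-2}$.

Let $M_l(x)$ be the maximum of $P_{y,U}(x)$ over component $l$. Pointwise,
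$$\max_lM_l\ge\sum_lM_l-\sum_{l<l'}\min(M_l,M_{l'}).$$
Every $M_l$ has total mass at least 1, and one has mass at least $1+\alpha$. Also, $\min(M_l,M_{l'})$ is at most the sum of $\min(P_{y,U},P_{y',U})$ over $y$ in component $l$ and $y'$ in component $l'$. Hence
$$V(U)\ge m+\alpha-\tbinom K2\beta.\tag{2}$$

Extend a spanning forest of the graph to a tree by adding $m-1$ edges between components. If $m>1$, include a pair attaining $\beta$. Root the tree. The maximum of the class probabilities is at most the root probability plus the positive parts of all child-minus-parent differences. Summing over outcomes gives
$$V(B)\le1+\sum_{e\text{ in the tree}}d_e(B).$$

Each forest edge satisfies
$$d_e(B)\le s_e(B)\le K^{-3}s_e(U)\le K^{-3}\frac{d_e(U)}{1-d_e(U)}\le\frac\alpha K.$$
The edge attaining $\beta$, if present, satisfies
$$1-d_e(B)\ge\beta^{1/K^3}\ge K^{2-2/K^3}\beta\ge\tbinom K2\beta.$$
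Each remaining edge contributes at most 1. Therefore $V(B)$ is at most the right side of (2). ∎

**Proof of Theorem 2.4.** For each block and each of the $N$ pairs $e$, choose a member of the block maximizing $s_e(\{i\})$. Let $U$ consist of all chosen members. Since blocks have size $N+1$, it contains no complete block.

For each $e$, mark $3^j$ blocks with the largest values of $s_e$. Some block $B$ remains unmarked. By Lemma A.1(1), each block marked for $e$ contributes to $U$ a measurement with $s_e(\{i\})\ge s_e(B)/(N+1)$. Lemma A.1(2) then gives
$$s_e(U)\ge\frac{(3/2)^j}{2(N+1)}s_e(B)\ge K^3s_e(B)$$
for every $e$. Apply Lemma A.2. ∎

**Proof of Theorem 2.2.** Suppose $\pi$ is uniform, and take blocks as in Theorem 2.4. List first the sets containing no block and then all other sets, ordering each group by size. This ranking is monotone, and Theorem 2.4 shows that it is not realized.

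Otherwise, relabel the classes so that $\pi_0>\pi_1$. Given a monotone ranking, let $\nu(T)$ be the position of $T$, and set $a_T=2^{\nu(T)}$. Monotonicity implies, for nonempty $S$,
$$2^{\nu(S)}\le\sum_{\emptyset\ne T\subseteq S}a_T<2^{\nu(S)+1}.$$
For $K=2$, Theorem 2.3 thus realizes the ranking.

For $K>2$, use this model for classes 0 and 1, with their conditional prior. Let every other class emit its own private symbol at every measurement. For nonempty $S$, the error is $\pi_0+\pi_1$ times the binary error. It is less than $\pi_1\le R(\emptyset)$, so the ranking is again realized. ∎

### A.2 General Losses

The following lemma isolates one interaction while cancelling all its proper parts. We write $p_J=\prod_{i\in J}p_i$.

**Lemma A.3.** *Let $\lambda$ be a linear functional on $\mathbb R[z]$ that does not vanish identically on any nonzero ideal. Let $\mathcal L$ be a finite set of linear functionals, and let $k\ge1$. There are polynomials $p_1,\dots,p_k$, each vanishing at 0 and 1, such that*
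$$\lambda(p_{[k]})=1,\qquad l(p_J)=0\quad\text{for all }l\in\mathcal L\text{ and }\emptyset\ne J\subsetneq[k].$$

*Proof.* For $k=1$, apply the hypothesis to the ideal generated by $z(z-1)$. For $k\ge2$, add evaluation at 0 and at 1 to $\mathcal L$. It then suffices to obtain the displayed identities.

Linear functionals form an $\mathbb R[z]$-module under $(q\cdot l)(p)=l(qp)$. By hypothesis, $\lambda$ is not a torsion element. The submodule generated by $\mathcal L\cup\{\lambda\}$ is finitely generated over a principal ideal domain, so it is the direct sum of a free module and a torsion module. It therefore admits a module homomorphism $\varphi$ to $\mathbb R[z]$ with $\varphi(\lambda)\ne0$. Let $D\ge0$ bound the degrees of $\varphi(l)$ for $l\in\mathcal L$.

Choose $p_1,\dots,p_{k-1}$ successively, each of degree greater than $D$, so that $l(p_J)=0$ for all $l\in\mathcal L$ and all nonempty $J\subseteq[k-1]$. Each step imposes finitely many homogeneous linear conditions, so solutions of arbitrarily high degree exist.

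The polynomial $p_{[k-1]}\varphi(\lambda)$ has larger degree than every $p_J\varphi(l)$ with $l\in\mathcal L$ and $J\subsetneq[k-1]$, including $J=\emptyset$. Thus $p_{[k-1]}\cdot\lambda$ lies outside the real span of the corresponding functionals $p_J\cdot l$. Their common kernel therefore contains a polynomial $p_k$ with $\lambda(p_{[k-1]}p_k)=1$. ∎

**Proof of Theorem 3.1.** Any probability measure $\mu_i$ on $\mathbb R$ with $\int e^t\,d\mu_i=1$ defines a measurement: take its class laws to be $\mu_i$ and $e^t\mu_i$. We first construct densities giving the required values in (1), and then make their supports finite.

*Step 1: a tied model.* Let $\mu$ be the normal density with mean $-1$ and variance 2. It satisfies $\int e^t\mu=1$. Put $r_k=\int h\,\mu^{*k}$, with $r_0=h(0)$. As a function of $e^t$, the kernel is concave and is not affine. Since $\mu$ has full support, strict Jensen gives $\int h(x+t)\mu(t)\,dt<h(x)$ for every $x$. Thus $r_{k+1}<r_k$.

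*Step 2: perturbations.* Let $\gamma$ be the standard normal density. For a polynomial $p$, the function $p(-\partial)\gamma$ is a polynomial times $\gamma$. Its absolute value is therefore bounded by a constant times $\mu$. Integration by parts gives
$$\int p(-\partial)\gamma=p(0),\qquad\int e^tp(-\partial)\gamma=e^{1/2}p(1).$$
For $1\le j\le k\le n$, define the linear functional
$$\lambda_{k,j}(p)=\int h\cdot p(-\partial)\big(\gamma^{*j}*\mu^{*(k-j)}\big).$$

We claim that $\lambda_{k,k}$ vanishes on no nonzero ideal. The function $H(x)=\int h(t)\gamma^{*k}(t-x)\,dt$ is entire, and $\lambda_{k,k}(p)=(p(\partial)H)(0)$. If $\lambda_{k,k}$ vanishes on all multiples of some $q\ne0$, then every derivative of $q(\partial)H$ vanishes at zero. Hence $q(\partial)H=0$, and $H$ is an exponential polynomial.

Gaussian convolution is bijective on exponential polynomials, because it acts triangularly on the functions $t^me^{st}$ with nonzero diagonal. It is also injective on continuous functions of at most exponential growth. Indeed, if $f*\gamma^{*k}=0$, then the two-sided Laplace transform of $f(t)e^{-t^2/(2k)}$ vanishes. So $h$ would be an exponential polynomial, and this contradiction proves the claim.

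*Step 3: a triangular system.* List the nonempty subsets of $[n]$ by nondecreasing size. For each $T$ in turn, obtain polynomials $(p_{i,T})_{i\in T}$ from Lemma A.3. Use $\lambda=\lambda_{|T|,|T|}$, and let $\mathcal L$ consist of all maps $p\mapsto\lambda_{k,j}(wp)$. Here $w$ ranges over products of at most $n$ polynomials chosen for earlier sets, including the empty product. Define
$$\mu_i=\mu+\sum_{T\ni i}\theta_{i,T}\,p_{i,T}(-\partial)\gamma.$$
For small $\theta$, these are positive probability densities with $\int e^t\mu_i=1$.

Expand (1). The constant term is $r_{|S|}$. Every other term comes from a nonempty $J\subseteq S$ and a choice of sets $T_i\ni i$ for $i\in J$, and equals
$$\Big(\prod_{i\in J}\theta_{i,T_i}\Big)\,\lambda_{|S|,|J|}\Big(\prod_{i\in J}p_{i,T_i}\Big).$$
Let $T$ be the last of the chosen sets in our list. By construction, the term vanishes unless $\{i\in J:T_i=T\}=T$, which forces $T\subseteq S$. If $T=S$, the term is $\prod_{i\in S}\theta_{i,S}$. If $T\subsetneq S$, all chosen sets precede $S$. Consequently,
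$$R(S)=r_{|S|}+\prod_{i\in S}\theta_{i,S}+\Pi_S,$$
where $\Pi_S$ is a polynomial without constant term in the parameters of earlier sets.

We now solve $R(S)=v_S$ in the order of the list. Give each $\theta_{i,S}$ absolute value $|v_S-r_{|S|}-\Pi_S|^{1/|S|}$, and choose signs to obtain the required product. By induction, all parameters tend to zero as $\max_S|v_S-r_{|S|}|\to0$. The densities are therefore valid when $\delta$ is small enough.

*Step 4: finite alphabets.* With the other measures fixed, the values $R(S)$ for $S\ni i$, together with $\int e^t\,d\mu_i$, are the means of $2^{n-1}+1$ integrable functions under $\mu_i$. The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, a probability measure with at most $2^{n-1}+2$ atoms has the same means. Replace $\mu_1,\dots,\mu_n$ in turn.

Finally, since the $r_k$ strictly decrease, every graded ranking is induced by values $v_S$ arbitrarily close to $r_{|S|}$. ∎

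We use the following consequence of Warren's theorem (1968). Any $M\ge1$ real polynomials of degree at most $D\ge1$ in $m$ variables have at most $(4eDM)^m$ sign patterns with no zero entry.

**Proof of Theorem 3.2.** The function $(a,b)\mapsto\inf_u[a\ell(u,0)+b\ell(u,1)]$ is finite, concave and upper semicontinuous on the closed quadrant, and hence continuous there. A realized ranking therefore survives a small perturbation that makes all outcome probabilities positive. So we may use (1).

The translates of $h$ span a real vector space $W$ of finite dimension $m$. Each $\mu_i$ acts on $W$ by the linear map $(A_if)(x)=\int f(x+t)\,d\mu_i(t)$. By (1),
$$R(S)=\Big(\prod_{i\in S}A_i\,h\Big)(0).$$
For $|S|=k$, this is a fixed polynomial of degree at most $k$ in the $nm^2$ matrix entries. A ranking is determined by the signs of at most $n^{2k}$ differences. There are thus at most $(4ekn^{2k})^{nm^2}=\exp(O(n\log n))$ realized rankings. In comparison, $\log\big(\binom nk!\big)=\Theta(n^k\log n)$. ∎

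**Proof of Proposition 3.3.** The function $w(S)=-\log\sum_x\sqrt{P_{0,S}(x)P_{1,S}(x)}$ is additive over measurements. Write $\eta=\Pr(Y=1\mid X_S)$. Then $R(S)=\mathbb E\phi(\eta)$, where $\phi$ is the binary entropy or $\eta(1-\eta)$. Implied constants below depend only on the prior.

In both cases, $\eta(1-\eta)\lesssim\phi(\eta)\lesssim\sqrt{\eta(1-\eta)}$. Since $\mathbb E\sqrt{\eta(1-\eta)}=\sqrt{\pi_0\pi_1}\,e^{-w(S)}$, Jensen's inequality gives
$$e^{-2w(S)}\lesssim R(S)\lesssim e^{-w(S)}.\tag{3}$$
The gap between $\phi$ and its tangent at $\pi_1$ is comparable to $(\eta-\pi_1)^2$. Hence
$$R(\emptyset)-R(S)\asymp\sum_x\frac{(P_{0,S}(x)-P_{1,S}(x))^2}{P_{0,S}(x)+P_{1,S}(x)}\asymp1-e^{-w(S)}.\tag{4}$$

Let $U$ contain a member with the larger $w$ from each pair, and let $B$ be a pair minimizing $w$. Then $w(U)\ge Mw(B)/2$. For $M\ge8$, inequality (3) gives $R(U)\le R(B)$ whenever $w(U)\ge w_0$, where $w_0$ is a constant independent of $M$. If $w(U)<w_0$, then
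$$1-e^{-w(U)}\ge\frac{w(U)}{1+w_0}\ge\frac{M}{2(1+w_0)}\big(1-e^{-w(B)}\big).$$
For large $M$, the conclusion follows from (4). ∎

### A.3 Search and Alphabet Size

**Proof of Corollary 4.1.** For each $k$-set $S^*$, we build a model whose values agree with a common baseline except at $S^*$.

For part 1, apply Theorem 3.1 with $v_{S^*}=r_k-\delta/2$, and $v_S=r_{|S|}$ elsewhere.

For part 2, assume $\pi_0>\pi_1$. Set $G(\emptyset)=0$, $G(S^*)=2AL^k$, and $G(S)=L^{|S|}$ for all other sets, where $L>2^{n+1}A$. The Möbius coefficient of $G$ at each nonempty $T$ is at least $L^{|T|}-2^{n+1}AL^{|T|-1}>0$. Theorem 2.3 therefore realizes the gains $\kappa G$, with one value of $\kappa$ serving for all $S^*$.

In either case, $S^*$ is the only acceptable output. Fix the selector's random choices and run it on the baseline. Its queries and output name at most $Q+1$ sets. If $S^*$ is not among them, its run on the model is identical and fails. Averaging over a uniform $S^*$ and the random choices proves the bound. ∎

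**Proof of Proposition 4.2.** Assume $q\ge2$, and pad every alphabet to size $q$. A model has $2nq$ parameters. Consider the polynomials $\pi_1P_{1,S}(x)-\pi_0P_{0,S}(x)$ for nonempty $S$. There are at most $(q+1)^n$ of them, each of degree at most $n$. A small perturbation preserves a realized ranking and makes all their values nonzero.

Once their signs are fixed, each $R(S)$ is a polynomial of degree at most $n$. The ranking is then determined by at most $4^n$ further signs. Two applications of Warren's bound show that at most $\exp(O(n^2q\log(q+1)))$ rankings are realized.

The number of graded rankings is $\prod_k\binom nk!=\exp(\Omega(n2^n))$. Hence $q\log(q+1)=\Omega(2^n/n)$, which implies $q=\Omega(2^n/n^2)$. ∎
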